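# A Short Inductive Proof of the Linear Characterization of the Perfectly Matchable Subgraph Polytope of a Bipartite Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Pulleyblank described by linear inequalities the convex hull of the incidence vectors of the node sets that induce perfectly matchable subgraphs of a finite bipartite graph. We prove their theorem by one induction on the number of nodes. At an extreme point of their system, either a nontrivial Hall inequality is tight and the graph splits in two, or the point is a 0-1 vector and a pair of adjacent nodes can be removed. The only result assumed is that a bounded polyhedron is the convex hull of its extreme points. In particular, Hall's theorem is a consequence of the proof and is not used in it. A separate short argument recovers the total dual integrality of the system.

## 1. Introduction

A node set of a graph $G$ is *perfectly matchable* if it is the set of nodes covered by some matching. The incidence vectors of these sets span the *perfectly matchable subgraph polytope* (PMS polytope) of $G$. Motivated by a bus driver scheduling problem, Balas and Pulleyblank [1, Theorem 3.1] showed that for bipartite $G$ this polytope is defined by the bounds $0\le x\le 1$, one equation, and the inequalities of Hall's condition. General graphs were treated later, in [2] and [3].

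Three proofs are given in [1]. The first starts from the integrality of the bipartite matching linear program and modifies an optimal dual solution by two iterative procedures. The second uses total unimodularity and Farkas's Lemma, and determines the extreme rays of a projection cone. The third applies the theorem of Hoffman and Schwartz [9] on lattice polyhedra.

The shortest derivations known to us each combine two classical theorems. In one, the supply-demand theorem of Gale [6] turns a solution of the system into a fractional matching, and the description of the bipartite matching polytope decomposes this into matchings; see [12, Chapters 18 and 21] for these ingredients. In the other, the PMS polytope is identified with the base polytope of a transversal matroid (see [10, Section 2.1]). One then applies Edmonds's description of matroid polytopes [5] and the König-Hall formula for the rank. In both cases the work is done by the theorems quoted.

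The proof given here needs none of these theorems. It has no edge variables, dual variables, or alternating paths or cycles. It rests on the observation that the induction by which Halmos and Vaughan [8] proved Hall's theorem [7] can be carried out on an *extreme point* of the system. Their first case does not require integrality. Their second case does, but there only the bounds and the equation can be binding, so an extreme point is automatically integer.

The two reductions are thus due to Halmos and Vaughan. Splitting an extreme point along a tight constraint is also an established device: it is used in Schrijver's proof [11] of the perfect matching polytope theorem, and it corresponds to restriction and contraction in matroid theory. Our contribution is the combination of these ideas into a proof of the present theorem, which we have not seen elsewhere.

Section 2 contains the theorem and its complete proof. Section 3, which is not needed for that proof, recovers the properties of the dual linear program noted in the remarks of [1, Section 3].

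## 2. The Linear Characterization via Induction on the Nodes

Let $G=(V_1\cup V_2,E)$ be a finite bipartite graph, and let $V=V_1\cup V_2$. The graph need not be connected, and its parts may be unequal or empty. We write $\langle U\rangle$ for the subgraph induced by $U\subseteq V$, and $\Gamma(S)$ for the set of neighbors in $G$ of nodes of $S$. For $x\in\mathbb R^V$ we put $x(S)=\sum_{i\in S}x_i$, and $e_i$ is the unit vector of node $i$. Finally, $\mathcal X(G)$ is the set of incidence vectors of perfectly matchable node sets of $G$, the empty set included.

**Theorem 2.1** (Balas and Pulleyblank). *Let $P(G)$ be the set of all $x\in\mathbb R^V$ such that*

$$0\le x_i\le 1,\qquad i\in V, \tag{2.1}$$

$$x(V_1)=x(V_2), \tag{2.2}$$

$$x(S)\le x(\Gamma(S)),\qquad S\subseteq V_1. \tag{2.3}$$

*Then $P(G)=\operatorname{conv}\mathcal X(G)$.*

**Proof.** A matching covers equally many nodes of $V_1$ and $V_2$, and it pairs the covered nodes of $S\subseteq V_1$ with distinct nodes of $\Gamma(S)$. Hence $\operatorname{conv}\mathcal X(G)\subseteq P(G)$.

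For the reverse inclusion we use induction on $|V|$, the case $V=\emptyset$ being trivial. Since $P(G)$ is a bounded polyhedron, it suffices to show that each of its extreme points $x$ lies in $\operatorname{conv}\mathcal X(G)$. Call $S\subseteq V_1$ *proper* if $\emptyset\ne S\cup\Gamma(S)\ne V$. If $S$ is not proper, its inequality (2.3) either reads $0\le0$ or follows from (2.2).

*Case 1: $x(S)=x(\Gamma(S))$ for some proper $S$.*

Let $U=S\cup\Gamma(S)$, and let $x'$ and $x''$ be the restrictions of $x$ to the smaller graphs $G'=\langle U\rangle$ and $G''=\langle V\setminus U\rangle$. Both restrictions satisfy (2.1) and (2.2) for their graphs. A subset of $S$ has the same neighbors in $G'$ as in $G$, so $x'\in P(G')$. For $T\subseteq V_1\setminus S$ we have

$$x(T)=x(S\cup T)-x(S)\le x(\Gamma(S\cup T))-x(\Gamma(S))=x(\Gamma(T)\setminus\Gamma(S)),$$

so $x''\in P(G'')$. By induction there are convex combinations $x'=\sum_k\lambda_ku^k$ and $x''=\sum_l\mu_lw^l$ with $u^k\in\mathcal X(G')$ and $w^l\in\mathcal X(G'')$. The union of a matching of $G'$ and a matching of $G''$ is a matching of $G$. Therefore

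$$x=\sum_{k,l}\lambda_k\mu_l\,(u^k,w^l)\in\operatorname{conv}\mathcal X(G).$$

*Case 2: $x(S)<x(\Gamma(S))$ for every proper $S$.*

Then $x$ is a 0-1 vector. Otherwise, by (2.2), it has at least two fractional components, say $x_p$ and $x_q$. Let $d=e_p-e_q$ if $p$ and $q$ lie in the same part, and $d=e_p+e_q$ if not. For small $\varepsilon>0$ both points $x\pm\varepsilon d$ satisfy (2.1), (2.2) and the inequalities (2.3) of all proper sets. They thus lie in $P(G)$, which is impossible since $x$ is extreme.

If $x=0$ we are done. Otherwise (2.2) gives $i\in V_1$ with $x_i=1$, and (2.3) gives a neighbor $j$ of $i$ with $x_j=1$. Every nonempty $T\subseteq V_1\setminus\{i\}$ is proper, so by integrality

$$x(T)\le x(\Gamma(T))-1\le x(\Gamma(T)\setminus\{j\}).$$

Hence the restriction of $x$ to $G'=\langle V\setminus\{i,j\}\rangle$ lies in $P(G')$. By induction it is a convex combination of members of $\mathcal X(G')$. Adding the edge $(i,j)$ to each of the corresponding matchings shows that $x\in\operatorname{conv}\mathcal X(G)$. ∎

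We add two remarks.

First, suppose that $|V_1|=|V_2|$ and $|S|\le|\Gamma(S)|$ for all $S\subseteq V_1$. Then the all-ones vector lies in $P(G)$. Being an extreme point of the unit cube, it must belong to $\mathcal X(G)$, so $G$ has a perfect matching. Every self-contained proof of Theorem 2.1 therefore includes a proof of this form of Hall's theorem. Beyond the argument of [8] for that special case, the proof above needs only the product formula in Case 1 and the first paragraph of Case 2.

Second, the transportation proof described in Section 1, when written out, requires a weighted form of Hall's theorem followed by a separate proof that the fractional matching polytope is integral. Here one induction does both jobs. The only perturbation changes two coordinates, which can be chosen without regard to the edges of $G$.

## 3. Integer Dual Solutions via Induction on the Weight

The first proof in [1] also shows that (2.1)-(2.3) is totally dual integral, and that the sets used by an optimal dual solution can be taken nested. We give a short independent proof of these facts. Its first step is a weighted form of de Caen's argument [4] for König's theorem (see also [13, Section 1.3]). Its second step replaces the two iterative procedures of [1] by a formula.

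For $c\in\mathbb Z^V$ let $\nu(c)=\max\{cx\mid x\in\mathcal X(G)\}$. This is a nonnegative integer, namely the maximum weight of a matching when edge $(i,j)$ has weight $c_i+c_j$. Write (2.2) as $bx=0$ and (2.3) as $a^Sx\le0$. Thus $b$ is $+1$ on $V_1$ and $-1$ on $V_2$, while $a^S$ is $+1$ on $S$, $-1$ on $\Gamma(S)$ and $0$ elsewhere.

**Theorem 3.1.** *For every $c\in\mathbb Z^V$ there exist a nonnegative vector $y\in\mathbb Z^V$ with $y(V)=\nu(c)$, an integer $z$, and a finite nested family of sets $S_t\subseteq V_1$, repetitions allowed, such that*

$$c\le y+zb+\sum_t a^{S_t}. \tag{3.1}$$

**Proof.** We use induction on $\nu(c)$.

Suppose first that $c_i+c_j>0$ for some edge $(i,j)$. We claim that one of $i,j$ is covered by every maximum-weight matching. If not, take maximum-weight matchings $M$ missing $i$ and $M'$ missing $j$. The multigraph formed by $M$, $M'$ and $(i,j)$ is bipartite with all degrees at most 2. It consists of paths and even cycles, so its edges split into two matchings. Their total weight is $2\nu(c)+c_i+c_j>2\nu(c)$, a contradiction. If $v$ is the node given by the claim, then $\nu(c-e_v)=\nu(c)-1$ because $c$ is integer. Apply the induction hypothesis to $c-e_v$ and add $e_v$ to $y$.

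Suppose now that $c_i+c_j\le0$ for every edge, so that $\nu(c)=0$. Choose a positive integer $m$ with $|c_v|\le m$ for all $v\in V$, and set

$$y=0,\qquad z=-m,\qquad S_t=\{i\in V_1\mid c_i\ge t\}\quad(t=-m+1,\dots,m).$$

A node $i\in V_1$ lies in exactly $m+c_i$ of the sets $S_t$, so (3.1) holds with equality at $i$. A node $j\in V_2$ can lie in $\Gamma(S_t)$ only if $t\le-c_j$, hence for at most $m-c_j$ values of $t$. The right side of (3.1) at $j$ is therefore at least $m-(m-c_j)=c_j$. ∎

Inequality (3.1) says that $y$, $z$ and the multiplicities of the sets $S_t$ form an integer feasible solution of the dual of $\max\{cx\mid x\in P(G)\}$. Its value is $y(V)=\nu(c)$, which is attained by a point of $\mathcal X(G)\subseteq P(G)$. This dual solution is therefore optimal, and (2.1)-(2.3) is totally dual integral.
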